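# ACCURACY OF TRUNCATED RESPONSE SURFACES FOR PLANAR DIFFUSION WITH ROUGH AND LOG-CORRELATED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build a response surface in $k$ out of $m$ random parameters is to set the other parameters to zero. We bound the error of this truncation for the diffusion equation on the unit square, with zero boundary values and coefficient $e^g$. The field $g$ is a sum of independent subgaussian layers, one per dyadic scale, with short-range dependence and with laws invariant under sign change and quarter turns.

We show that planar duality cancels the bias caused by the fine layers. For a Gaussian expansion in hat functions with smoothness exponent $H>0$, the $k$ coarsest parameters determine the integral of the solution with root mean squared error $O(k^{-(1+H)/2+\epsilon})$, uniformly in $m$. The standard bound has exponent $H/2$, and no function of these $k$ parameters has an exponent above $(1+H)/2$. The bound persists for log-correlated fields ($H=0$) of sufficiently small amplitude. We also prove that the equation has a nontrivial limit, without renormalization, when $g$ is a small multiple of the massive Gaussian free field.

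**Key words.** response surfaces, active subspaces, dimension truncation, log-Gaussian fields, Gaussian free field, duality

**AMS subject classification.** 35J25, 35R60, 60G60, 60H25, 65C30

## 1. Introduction.

A response surface for a function $f$ of $m$ random parameters is easier to construct if it depends on only $k\ll m$ active variables. The most accurate such surface averages $f$ over the inactive variables. The cheapest one sets them to zero.

Holodnak, Ipsen and Smith take the cheap route in their experiments [14, Section 6.2], although their error bound does not cover it. Their test problem is built from the equation

$$-\nabla\cdot\left(e^{g}\,\nabla u\right)=1\quad\text{in } S\equiv(0,1)^2,\qquad u=0\quad\text{on }\partial S, \tag{1.1}$$

with a Gaussian field $g$, and from the output $F(g)\equiv\int_S u(g)$. They observe mean relative errors of about one percent, even though some of their fields have Hölder exponents as low as $1/5$.

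There is good reason to distrust truncation for rough fields. Fine-scale fluctuations of a conductivity do not average out; they shift its effective value. Accordingly, the existing truncation bounds deteriorate as the smoothness exponent $H$ of $g$ tends to zero. At $H=0$ the field is log-correlated, has no point values, and (1.1) has no evident meaning.

We show that, in the plane and under natural symmetries, the shift cancels on all scales at once. What remains is of the size predicted by the central limit theorem.

### 1.1. Our contributions.

There are three main results.

1. A perturbation bound (Theorem 3.1) for fields made of symmetric layers whose amplitude is small on fine scales.
   A symmetric perturbation of size $\delta$ on the scale $2^{-\ell}$ changes the solution by about $2^{-\ell}\delta$, rather than by $\delta$.
2. A truncation bound (Theorem 4.1) for Gaussian expansions in hat functions, with $H>0$, or with $H=0$ and small amplitude.
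   Setting the fine parameters to zero is as accurate as averaging over them, up to a factor $k^\epsilon$ and uniformly in $m$. For $H=1/5$ the exponent rises from $0.1$ to $0.6$.
3. A solution of (1.1) when $g$ is a small multiple of the massive Gaussian free field (Theorem 5.1).
   The solutions for regularized fields converge at an algebraic rate, and no renormalization is needed. To our knowledge, such convergence had not been proved before.

### 1.2. Outline.

Section 2 reviews earlier work. Section 3 states the perturbation bound, whose proof is in Appendix A. Section 4 applies it to response surfaces, and Section 5 to Matérn fields and the free field. Section 6 lists what remains open.

### 1.3. Assumptions and Notation.

A *cell of level* $j$ is a dyadic square of side $2^{-j}$. For a cell $Q$, the open concentric squares with three and five times its side are $3Q$ and $5Q$. For a random variable, $\|Z\|_p\equiv(\mathbf E|Z|^p)^{1/p}$. We call $Z$ *$\gamma$-subgaussian* if $\mathbf E\exp(Z^2/\gamma^2)\le2$. Positive constants $C,c$ may change from line to line.

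**Assumptions 1.1.** *The layers $\varphi_0,\dots,\varphi_n$ are independent continuous random fields on $\mathbb R^2$, scalar or vector valued, with the following properties for some $R\ge1$.*

1. *For $\ell\ge1$, the restrictions of $\varphi_\ell$ to two sets at distance at least $R\,2^{-\ell}$ are independent.*
2. *The fields $\varphi_\ell$ and $-\varphi_\ell$ have the same law.*
3. *The law of $\varphi_\ell$ is unchanged by composition with any rotation by $90^\circ$ that preserves the grid $2^{-\ell}\mathbb Z^2$.*

A scalar layer $\varphi_\ell$ has *size* $\delta$ if $\sup_Q|\varphi_\ell|$ is $\delta$-subgaussian for every cell $Q$ of level $\ell$. A vanishing layer has size $0$. The layer has *amplitude* $\gamma$ if $\sup_Q|\varphi_\ell|+2^{-\ell}\operatorname{Lip}_Q\varphi_\ell$ is $\gamma$-subgaussian for every such cell. Layers need not be Gaussian.

## 2. Review of response surfaces, truncation and duality.

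### 2.1. Ideal and truncated response surfaces.

Let $\mathbf X=(\mathbf Y,\mathbf Z)$ be a standard Gaussian vector in $\mathbb R^k\times\mathbb R^{m-k}$. The *ideal* response surface is $\mathbf E[f(\mathbf X)\mid\mathbf Y]$, and the *truncated* one is $f(\mathbf Y,\mathbf 0)$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $E\equiv\mathbf E[\nabla f\,\nabla f^T]$. The active subspace is spanned by $k$ dominant eigenvectors. The ideal response surface over it has mean squared error at most $\lambda_{k+1}+\dots+\lambda_m$ [10, Theorem 3.1]. In the sampling bound of [14, Theorem 3.1], the intrinsic dimension $\mathsf{trace}(E)/\lambda_1$ takes the place of $m$.

### 2.2. Existing truncation bounds.

Bounds on the mean squared truncation error rest on perturbation results in the maximum norm [8], such as the following.

**Lemma 2.1.** *If $g,g'$ are continuous on $\overline S$, then $|\ln F(g')-\ln F(g)|\le\sup_S|g'-g|$.*

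*Proof.* The functional $F(g)=\max_{v\in H^1_0(S)}\int_S(2v-e^g|\nabla v|^2)$ is decreasing in $g$, and $F(g+t)=e^{-t}F(g)$ for constants $t$. ∎

For a planar field with smoothness exponent $H$, truncated after $k$ terms, this gives the rate $k^{-H/2}$ up to logarithms. Under further assumptions the exponent doubles for the error in the mean [8, 9, 13]. None of these bounds gives convergence at $H=0$.

### 2.3. Duality and log-correlated media.

Rotating the flux of a planar flow by $90^\circ$ produces a gradient field for the reciprocal conductivity. This duality, due to Keller [15], Matheron [16] and Dykhne [12], shows that a planar isotropic log-Gaussian medium homogenizes to its geometric mean. That conclusion concerns a microstructure much finer than the domain. In truncation, the discarded and retained scales are adjacent.

For lattice networks with conductances given by the exponential of a free field, Biskup, Ding and Goswami [6] use duality to bound effective resistances. Ding and Wang [11] prove tightness of the associated random walks for small amplitudes. A different, Wick-renormalized equation is studied in [3].

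Our proof borrows two ideas from homogenization: induction over scales with cell energies [1, 2], and the use of the maximum principle to obtain uniform convergence in the plane [7].

## 3. A tighter perturbation bound.

The following bound replaces the maximum norm in Lemma 2.1 by a weighted sum that discounts fine scales.

**Theorem 3.1.** *For every $0<\epsilon<1$ and $R\ge1$ there is $\gamma_0>0$ with the following property. Suppose that*

1. *The pairs $(\varphi_\ell,\varphi'_\ell)$, $0\le\ell\le n$, satisfy Assumptions 1.1.*
2. *Both $\varphi_\ell$ and $\varphi_\ell'$ have amplitude $\gamma_0$ for $\ell\ge\ell_0$, and amplitude $\Gamma$ for $\ell<\ell_0$.*
3. *The difference $\varphi'_\ell-\varphi_\ell$ has size $\delta_\ell$.*

*Then $g\equiv\sum_\ell\varphi_\ell$ and $g'\equiv\sum_\ell\varphi_\ell'$ satisfy*

$$\left\|\int_S|u(g')-u(g)|\right\|_2+\left\|\ln\frac{F(g')}{F(g)}\right\|_2\le C\,2^{\epsilon n}\sum_{\ell=0}^n2^{-\ell}\,\delta_\ell ,$$

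*where $C$ depends only on $\epsilon$, $R$, $\ell_0$ and $\Gamma$.*

*Proof.* See Appendix A. ∎

**Remark 3.2.**

1. The first term is an absolute error, and controls every output $\int_S\zeta u$ with bounded $\zeta$. The second is a relative error.
2. The weight $2^{-\ell}$ is the central limit factor for an average over $4^\ell$ cells.
3. The amplitudes need not be summable, so the contrast of $e^g$ can grow without bound as $n\to\infty$.

The idea of the proof is as follows. The derivative of $F$ in a direction $w$ is $-\int_S w\,e^g|\nabla u|^2$. Changing the signs of $g$ and $w$ reverses $w$ but, by duality, preserves the energy density. Hence the contribution of a cell has almost zero mean, and averaging over $L^2$ cells gains a factor $C/L$. We iterate this gain. The iteration needs the medium to look nearly homogeneous on each scale, which in turn follows from the gain on finer scales.

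## 4. Error of the truncated response surface.

We consider a multilevel expansion of the kind studied in [4]. With the hat function $\theta(\mathbf s)\equiv(1-|s_1|)_+(1-|s_2|)_+$, set

$$g_N(\mathbf s)\equiv\gamma\sum_{\ell=0}^N2^{-H\ell}\sum_{\mathbf i\in\mathbb Z^2}X_{\ell,\mathbf i}\,\theta(2^\ell\mathbf s-\mathbf i),\qquad f(\mathbf X)\equiv F(g_N), \tag{4.1}$$

where $\gamma>0$ and the $X_{\ell,\mathbf i}$ are independent $\mathcal N(0,1)$ variables. Only $m=\sum_{\ell\le N}(2^\ell+1)^2$ of them affect $S$.

**Theorem 4.1.** *For every $0<\epsilon<1/2$ there is $\gamma_1>0$ with the following property. Suppose that*

1. *In (4.1), either $H>0$, or $H=0$ and $\gamma\le\gamma_1$.*
2. *The vector $\mathbf Y$ consists of the $k$ parameters on the levels $\ell\le n$, where $n<N$.*

*Then the truncated response surface satisfies*

$$\|f(\mathbf X)-f(\mathbf Y,\mathbf 0)\|_2+\left\|\ln\frac{f(\mathbf Y,\mathbf 0)}{f(\mathbf X)}\right\|_2\le C\,k^{-(1+H)/2+\epsilon}, \tag{4.2}$$

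*while every measurable function $h$ satisfies*

$$\|f(\mathbf X)-h(\mathbf Y)\|_2\ge c\,k^{-(1+H)/2}. \tag{4.3}$$

*Furthermore,*

$$\lambda_{k+1}+\dots+\lambda_m\le C\,k^{-1-H+2\epsilon},\qquad \mathsf{trace}(E)/\lambda_1\le C. \tag{4.4}$$

*The constants depend only on $\epsilon$, $\gamma$ and $H$.*

*Proof.* The layers in (4.1) satisfy Assumptions 1.1 with $R=3$, and have amplitudes $C\gamma2^{-H\ell}$. Also $4^n\le k\le C4^n$.

*Upper bound.* Set $g_{-1}\equiv0$ and $D_q\equiv F(g_q)-F(g_{q-1})$. The two fields differ only on level $q$, so Theorem 3.1 gives

$$\|D_q\|_2+\|\ln F(g_q)-\ln F(g_{q-1})\|_2\le C\,2^{-(1+H-\epsilon)q}. \tag{4.5}$$

Summing over $q>n$ gives (4.2). Summing over all $q$ gives $\|\ln f\|_2\le C$, hence $\mathbf E f\ge c$ by Jensen's inequality.

*Lower bound.* The hat functions on one level add up to one, and $F(g+t)=e^{-t}F(g)$. Therefore

$$\sum_{\mathbf i}\partial_{\ell,\mathbf i}f=-\gamma\,2^{-H\ell}f. \tag{4.6}$$

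We may assume that $h(\mathbf Y)$ is square integrable. The variables $X_{n+1,\mathbf i}$ are orthonormal, and orthogonal to $h(\mathbf Y)$. Bessel's inequality, Gaussian integration by parts and (4.6) give

$$\|f-h\|_2^2\ge\sum_{\mathbf i}\left(\mathbf E\,\partial_{n+1,\mathbf i}f\right)^2\ge\frac{\gamma^2\,4^{-H(n+1)}(\mathbf Ef)^2}{(2^{n+1}+1)^2}.$$

*Eigenvalues.* Let $\mathbf X'$ be an independent copy of $\mathbf X$, and set $\Phi(t)\equiv D_q(\mathbf X+t\mathbf X')$ for $|t|\le1$. This is the same model with $\gamma\sqrt{1+t^2}$ in place of $\gamma$, so (4.5) bounds $\|\Phi(t)\|_2$.

By the Lax–Milgram lemma, $z\mapsto F(g+zw)$ is holomorphic and bounded by $Ce^{\sup|g|}$ for $|z|\sup|w|\le1/2$. Cauchy's estimates and Lemma A.6(3) then give $\|\Phi^{(p)}(t)\|_2\le C_p2^{\epsilon q}$ for every $p$. A finite difference formula with $p$ nodes gives, for $0<\tau\le1$,

$$\|\Phi'(0)\|_2\le C_p\Big(\tau^{-1}\sup_t\|\Phi(t)\|_2+\tau^{p-1}\sup_t\|\Phi^{(p)}(t)\|_2\Big).$$

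Choose $\tau=2^{-\epsilon q}$ and $p\ge1+(1+H)/\epsilon$. Since $\|\Phi'(0)\|_2^2=\mathbf E|\nabla D_q|^2$, we obtain $\|\nabla D_q\|_2\le C2^{-(1+H-2\epsilon)q}$.

By Ky Fan's principle, $\lambda_{k+1}+\dots+\lambda_m\le\|\nabla_{\mathbf Z}f\|_2^2\le(\sum_{q>n}\|\nabla D_q\|_2)^2$, which is the first bound in (4.4). Summing over all $q$ gives $\mathsf{trace}(E)\le C$. Finally, (4.6) with $\ell=0$ gives $\lambda_1\ge|\mathbf E\nabla f|^2\ge c$. ∎

**Remark 4.2.** For $H=0$ and fixed $k$, the discarded part of the field has pointwise variance of order $N-n$, which tends to infinity with $m$. The error (4.2) nevertheless stays small. This is a planar effect. For the analogous field on an interval, the resistance $\int_0^1e^{-g_N}$ has a mean that grows exponentially in $N$.

## 5. Matérn fields and the Gaussian free field.

Let $g$ be the centered stationary Gaussian field on $\mathbb R^2$ with spectral density

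$$\gamma^2\,(1+|\boldsymbol\xi|^2)^{-1-H},\qquad \gamma>0,\quad 0\le H<1. \tag{5.1}$$

The case $H=1/2$ is the exponential covariance. The case $H=0$ is the massive Gaussian free field, which is only a distribution.

Let $\rho$ be a smooth probability density, supported in the unit disc and invariant under quarter turns. We consider two regularizations,

$$A_ng\equiv g*4^n\rho(2^n\cdot)\qquad\text{and}\qquad A_ng\equiv\sum_{\mathbf i}\big\langle g,4^n\theta(2^n\cdot-\mathbf i)\big\rangle\,\theta(2^n\cdot-\mathbf i). \tag{5.2}$$

The second one makes $F(A_ng)$ a response surface in $(2^n+1)^2$ local averages of $g$.

**Theorem 5.1.** *For every $0<\epsilon<1$ and every such $\rho$ there is $\gamma_2>0$ with the following property. Suppose that in (5.1) either $H>0$, or $H=0$ and $\gamma\le\gamma_2$. Then there is a random function $u_\infty\in L^1(S)$, determined by $g$, such that both regularizations (5.2) satisfy*

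$$\left\|\int_S|u(A_ng)-u_\infty|\right\|_2\le C\,2^{-(1+H-\epsilon)n},\qquad n\ge1,$$

*with $C$ independent of $n$. In particular, $u(A_ng)\to u_\infty$ in $L^1(S)$ almost surely. The output $\int_Su_\infty$ is almost surely positive, and is not deterministic. If $H>0$, then $u_\infty=u(g)$.*

*Proof.* We decompose $g$ into layers, and compare $A_ng$ with their partial sums.

*Layers.* We use Bauerschmidt's construction [5]. Let $\omega\ge0$ be an even Schwartz function on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$, normalized by $\int_0^\infty t^{1+2H}\omega(t)\,dt=1$. Then

$$(1+|\boldsymbol\xi|^2)^{-1-H}=\int_0^\infty t^{1+2H}\,\omega\big(t\sqrt{1+|\boldsymbol\xi|^2}\big)\,dt.$$

By finite propagation speed for the Klein–Gordon equation, the integrand is the Fourier transform of a kernel supported in $|\mathbf s|\le t$. Split the integral into $t>1$ and the intervals $(2^{-\ell},2^{1-\ell}]$, $\ell\ge1$. This realizes $g=\sum_{\ell\ge0}\varphi_\ell$ with independent isotropic Gaussian layers that satisfy Assumptions 1.1.

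The derivatives of order $p$ of $\varphi_\ell$ have variance at most $C_p\gamma^24^{(p-H)\ell}$. By Sobolev embedding and Fernique's theorem, the $C^2$ norm of $\varphi_\ell(2^{-\ell}\cdot)$ on any unit square is $C\gamma2^{-H\ell}$-subgaussian.

*The limit.* Set $g_n\equiv\sum_{\ell\le n}\varphi_\ell$. As in (4.5), Theorem 3.1 shows that $u(g_n)$ and $\ln F(g_n)$ converge at the stated rate. Call the first limit $u_\infty$. Convergence of the logarithms gives $\int_Su_\infty>0$. If $H>0$, then $g_n\to g$ uniformly on $S$, so $u_\infty=u(g)$.

*Regularizations.* Write $A_ng=\sum_{\ell\le n}\varphi'_\ell$, where $\varphi_\ell'\equiv A_n\varphi_\ell$ for $\ell<n$ and $\varphi_n'\equiv\sum_{\ell\ge n}A_n\varphi_\ell$. The pairs $(\varphi_\ell,\varphi_\ell')$ satisfy Assumptions 1.1 with an absolute constant $R$.

Both operators $A_n$ reproduce affine functions. So for $\ell<n$ the layer $\varphi_\ell'$ has amplitude $C\gamma2^{-H\ell}$, and $\varphi_\ell'-\varphi_\ell$ has size $\delta_\ell=C\gamma2^{-H\ell}4^{\ell-n}$. The same bounds hold for $\ell=n$. Indeed, the spectral density of $\sum_{\ell\ge n}\varphi_\ell$ is at most $C\gamma^24^{-(1+H)n}$, so its averages on the scale $2^{-n}$, against $\theta$, $\rho$ or derivatives of $\rho$, have variance at most $C\gamma^24^{-Hn}$.

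Since $H<1$, we have $\sum_\ell2^{-\ell}\delta_\ell\le C2^{-(1+H)n}$. Theorem 3.1 now bounds $u(A_ng)-u(g_n)$ as required. Thus $u_\infty$ is a limit of functions of $g$.

*Randomness.* By the Cameron–Martin theorem, adding a smooth compactly supported function to $g$ preserves null sets. If the function equals one near $\overline S$, this multiplies $\int_Su_\infty$ by $e^{-1}$. Hence the output is not almost surely constant. ∎

## 6. Conclusions.

For the planar expansion (4.1), setting the fine parameters to zero attains the accuracy exponent of the ideal response surface in the same variables. For small amplitudes this remains true at $H=0$, where the same mechanism gives a meaning to (1.1).

Several questions remain. Our truncation is by scale, and we do not prove (4.2) for truncation along Karhunen–Loève modes or along eigenvectors of $E$. For the latter, (4.4) covers only the ideal response surface. We treat the exact solution of (1.1), not finite element or lattice models. Finally, the amplitude thresholds come from a compactness argument and are not explicit, and we have no result for large amplitudes at $H=0$.

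## Appendix A. Auxiliary results and proof of Theorem 3.1.

Section A.1 contains deterministic results, Section A.2 the induction over scales, and Section A.3 the proof of Theorem 3.1.

### A.1. Deterministic auxiliary results.

A function $u\in H^1(O)$ is *$a$-harmonic* if $\nabla\cdot(a\nabla u)=0$ in $O$. Set $\|u\|_{a,O}^2\equiv\int_O|a||\nabla u|^2$. Coefficients are Lipschitz, and positive unless stated otherwise. Dot products involve no complex conjugation.

We also need small complex perturbations $a=a_0e^b$ of a positive $a_0$, with $|b|\le\beta\le1/2$. If $u$ is $a$-harmonic and $u_0$ is $a_0$-harmonic with the same boundary values, then testing with $\overline{u-u_0}$ gives

$$\|u-u_0\|_{a_0,O}\le C\beta\,\min\{\|u\|_{a_0,O},\|u_0\|_{a_0,O}\}. \tag{A.1}$$

Let $J$ be the rotation by $90^\circ$. A real $a$-harmonic $u$ on a convex set has a *conjugate* $v$, defined by $\nabla v=aJ\nabla u$. It is $a^{-1}$-harmonic, and

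$$a|\nabla u|^2=a^{-1}|\nabla v|^2. \tag{A.2}$$

**Definition A.1.** *Let $\eta$ be a negative power of two. A cell $c$ is $\eta$-flat for $a$ if, for both signs and every $v\in\operatorname{span}\{1,s_1,s_2,s_1s_2\}$, the $a^{\pm1}$-harmonic function $\tilde v$ with boundary values $v$ satisfies*

$$\int_ca^{\pm1}|\nabla\tilde v|^2\le(1+\eta)\int_c|\nabla v|^2.$$

*A cell is $\eta$-good if all its subcells of relative side $\eta$ are $\eta$-flat.*

These properties are invariant under $a\mapsto1/a$ and under the symmetries of the square. They impose no bound on the contrast of $a$.

**Lemma A.2.** *Suppose that*

1. *$O\subset O'$ are bounded, open and connected, and $O'$ is convex.*
2. *Every cell of side $\eta_\nu$ in $O$ is $\eta_\nu$-flat for $a_\nu$, where $\eta_\nu\to0$.*
3. *$u_\nu$ is real and $a_\nu$-harmonic in $O'$, with conjugate $v_\nu$, and $\|u_\nu\|_{a_\nu,O'}$ is bounded.*

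*Then, along a subsequence and after subtraction of constants, $u_\nu+\mathrm iv_\nu$ converges locally uniformly in $O$ to a holomorphic function $u+\mathrm iv$. The averages of $\nabla u_\nu$ over the cells in item 2, extended by zero, converge weakly in $L^2(O)$ to $\nabla u$. If $\zeta\in C_c^\infty(O')$ and $\nabla\zeta$ has compact support in $O$, then*

$$\int\zeta\,a_\nu|\nabla u_\nu|^2\to-\int u\,\nabla\zeta\cdot\nabla u. \tag{A.3}$$

*For $\zeta\in C_c^\infty(O)$ the limit equals $\int\zeta|\nabla u|^2$.*

*Proof.* Given $\zeta$ as in (A.3), interpolate it bilinearly on the cells of side $\eta_\nu$. Replace the interpolant in each cell by its $a_\nu^{\pm1}$-harmonic extension, and call the result $\zeta_\nu^\pm$. The maximum principle gives $\zeta_\nu^\pm\to\zeta$ uniformly, and flatness gives $\limsup\int a_\nu^{\pm1}|\nabla\zeta_\nu^\pm|^2\le\int|\nabla\zeta|^2$.

*Equicontinuity.* Let $\zeta$ be supported in a disc in $O$, and equal to one near a smaller closed disc $K$. For large $\nu$, the same is true of a slight mollification of $\zeta^-_\nu$. Almost every level set of this mollification, with level in $(0,1)$, contains a closed curve around $K$. By the maximum principle, $u_\nu$ oscillates at least as much on this curve as on $K$. Apply the coarea formula and remove the mollification, to get

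$$\operatorname{osc}_Ku_\nu\le\int|J\nabla u_\nu\cdot\nabla\zeta_\nu^-|\le\|u_\nu\|_{a_\nu,O}\,\|\zeta_\nu^-\|_{1/a_\nu,O}.$$

Points have zero capacity in the plane, so $\int|\nabla\zeta|^2$ can be made arbitrarily small by shrinking $K$. The same argument applies to $v_\nu$. The Arzelà–Ascoli theorem gives continuous limits $u$ and $v$.

*Cell averages.* The integral $\int_cJ\nabla u_\nu\cdot\nabla\tilde v$ depends only on the boundary values of $\tilde v$. Taking the $a_\nu^{-1}$-harmonic extensions of linear functions gives

$$\Big|\int_c\nabla u_\nu\Big|^2\le(1+\eta_\nu)\,|c|\int_ca_\nu|\nabla u_\nu|^2.$$

By (A.2), the same bound holds with $\nabla v_\nu$ on the left. So the cell averages are bounded in $L^2(O)$. Summation by parts and uniform convergence identify their weak limits as $\nabla u$ and $\nabla v$. For $0\le\zeta\in C_c^\infty(O)$, lower semicontinuity gives

$$\int\zeta\left(|\nabla u|^2+|\nabla v|^2\right)\le2\liminf\int\zeta\,a_\nu|\nabla u_\nu|^2. \tag{A.4}$$

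*Energy.* Testing the equation with $\zeta_\nu^+u_\nu$ gives

$$\int\zeta_\nu^+a_\nu|\nabla u_\nu|^2=-\int u_\nu\,J\nabla\zeta_\nu^+\cdot\nabla v_\nu.$$

On the right, replace $u_\nu$ in each cell $c$ by the value of $u$ at the center $\mathbf s_c$. The error tends to zero, by uniform convergence and the Cauchy–Schwarz inequality.

On $\partial c$, the function $\zeta_\nu^+$ is an affine function with gradient $\nabla\zeta(\mathbf s_c)$, plus a bilinear function with gradient $O(\eta_\nu)$. By flatness, the bilinear parts contribute $O(\eta_\nu)$ in total. What remains is $-\sum_cu(\mathbf s_c)J\nabla\zeta(\mathbf s_c)\cdot\int_c\nabla v_\nu$. Hence

$$\int\zeta\,a_\nu|\nabla u_\nu|^2\to-\int u\,J\nabla\zeta\cdot\nabla v.$$

For $\zeta\in C_c^\infty(O)$ this limit is $\int\zeta\,J\nabla u\cdot\nabla v$. Then (A.4) says that $\int\zeta|\nabla v-J\nabla u|^2\le0$. This proves the Cauchy–Riemann equations, and with them (A.3). ∎

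For a cell $c$, let $U_c=(U_c^1,U_c^2)$ be $a$-harmonic in $5c$ with boundary values $(s_1,s_2)$. Let $V_c^1,V_c^2$ be the conjugates of the corresponding functions for $1/a$. They are $a$-harmonic.

**Lemma A.3.** *There is an absolute constant $C$ such that, for every power of two $L\ge8$ and all sufficiently small $\eta$, the following hold for every $a$.*

1. *Let $Q$ be a cell of side $L$, with all unit cells in $3Q$ being $\eta$-good. For every real $a$-harmonic $u$ with $\|u\|_{a,3Q}\le1$ there is a harmonic $\bar u$ with $\int_{3Q}|\nabla\bar u|^2\le1$ such that, for all unit cells $c\subset Q$,*
$$\|u-\nabla\bar u(\mathbf s_c)\cdot U_c\|_{a,3c}\le CL^{-2}.$$
2. *If $c$ is a unit cell and all unit cells in $5c$ are $\eta$-good, then $\|U^1_c\|_{a,5c}+\|U^2_c\|_{a,5c}\le C$ and*
$$\|V_c^1-U_c^2\|_{a,3c}+\|V_c^2+U_c^1\|_{a,3c}\le1/L.$$
3. *Let $K_1\subset K_2$ be discs about the center of a unit cell, with integer radii $1\le t_1<t_2\le L$. If all unit cells that meet $K_2\setminus K_1$ are $\eta$-good, then every $a$-harmonic $u$ in $K_2$ satisfies*
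$$\|u\|^2_{a,K_1}\le2\,(t_1/t_2)^2\,\|u\|^2_{a,K_2}.$$

*Proof.* For fixed $L$ there are finitely many configurations, up to translation. If a statement fails, it fails along a sequence $\eta_\nu\to0$, to which we apply Lemma A.2.

*Items 1 and 2.* Gluing the extensions of Definition A.1 gives $\|U_c^1\|^2_{a_\nu,5c}\le25(1+\eta_\nu)$. Also $\int_{5c}\nabla U_c^1=(25,0)^T$. So the gradient of the limit has mean $(1,0)^T$ and mean square at most one, and must be constant. Thus $U_c\to(s_1,s_2)$ up to constants. The same holds for $1/a_\nu$, so $(V_c^1,V_c^2)\to(s_2,-s_1)$. Applying (A.3) to $V_c^1-U_c^2$ and $V_c^2+U_c^1$ gives item 2.

For item 1 let $\bar u$ be the limit of $u_\nu$. By (A.3),

$$\limsup\|u_\nu-\nabla\bar u(\mathbf s_c)\cdot U_c\|^2_{a_\nu,3c}\le\int_{5c}|\nabla\bar u-\nabla\bar u(\mathbf s_c)|^2.$$

Interior estimates for harmonic functions give $|\nabla^2\bar u|\le CL^{-2}$ on $5c$.

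*Item 3.* We may take $u_\nu$ real with $\|u_\nu\|_{a_\nu,K_2}=1$ and $\|u_\nu\|^2_{a_\nu,K_1}\to x$. Let $O$ be the open annulus, and expand the limit in a Laurent series $\sum_p\alpha_pz^p$. On the circle of radius $t$ we have $\oint u\,dv=\pi\sum_pp|\alpha_p|^2t^{2p}$. Apply (A.3) to radial cutoffs that decrease from one to zero just outside $K_1$. This gives $x\le\pi\sum_{p>0}p|\alpha_p|^2t_1^{2p}$. On the other hand,

$$1-x\ge\int_O|\nabla u|^2\ge\pi\sum_{p>0}p|\alpha_p|^2\big(t_2^{2p}-t_1^{2p}\big)\ge\big((t_2/t_1)^2-1\big)\,x.$$

Hence $x\le(t_1/t_2)^2$. ∎

The next quantity measures the effect of a perturbation $w$ inside one cell.

**Definition A.4.** *For a continuous function $w$ and a possibly complex coefficient $a$, set*

$$B(Q,a)\equiv\sup\Big|\int_Qw\,a\,\nabla u\cdot\nabla v\Big|,$$

*where $u,v$ range over complex $a$-harmonic functions in $3Q$ with $\|u\|_{a,3Q},\|v\|_{a,3Q}\le1$.*

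Multiplying $a$ by a nonzero constant does not change $B$. If $c$ ranges over the subcells of $Q$ on one level, then the squares $3c$ overlap at most nine times. Therefore

$$B(Q,a)\le\sup_Q|w|,\qquad B(Q,a)\le9\max_cB(c,a). \tag{A.5}$$

We handle boundaries by reflection. For a cell $\Omega$, let $\pi_\Omega:\mathbb R^2\to\overline\Omega$ be the folding map generated by reflections in the sides of $\Omega$. It is 1-Lipschitz in each coordinate, and is an isometry on every cell no larger than $\Omega$.

For a cell $Q\subset S$, let $\mathcal H_Q$ be the space of $a$-harmonic functions in $3Q\cap S$ that are constant on $3Q\cap\partial S$. Let $Q^+$ denote the parent of $Q$.

**Lemma A.5.** *Let $u\in H^1(S)$ be real, and let $d_Q$ be its distance from $\mathcal H_Q$ in the seminorm $\|\cdot\|_{a,3Q\cap S}$. Fix $q\ge0$. Set $B_Q\equiv B(Q,a\circ\pi_S)$ on the levels up to $q$, and $B_Q\equiv\sup_Q|w|$ on level $q+1$. Then*

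$$\Big|\int_Sw\,a|\nabla u|^2\Big|\le C\,\|u\|_{a,S}\sum_{j=1}^{q+1}\Big(\sum_{Q\subset S\text{ of level }j}B_Q^2\,d_{Q^+}^2\Big)^{1/2}.$$

*Proof.* After subtraction of its boundary constant, a function in $\mathcal H_Q$ extends by odd reflection to an $(a\circ\pi_S)$-harmonic function in $3Q$. Its energy grows by a factor of at most nine.

On the levels up to $q$, let $u_Q$ be the orthogonal projection of $u$ onto $\mathcal H_Q$. On level $q+1$ set $u_Q\equiv u$. Since $u_S$ is constant,

$$\int_Sw\,a|\nabla u|^2=\sum_{j=1}^{q+1}\ \sum_{Q\text{ of level }j}\int_Qw\,a\,\nabla(u_Q-u_{Q^+})\cdot\nabla(u_Q+u_{Q^+}).$$

The restriction of $u_{Q^+}$ belongs to $\mathcal H_Q$. On $3Q\cap S$, the difference therefore has seminorm at most $d_{Q^+}$, and the sum at most $2\|u\|_{a,3Q^+\cap S}$. So each term is at most $18B_Qd_{Q^+}\|u\|_{a,3Q^+\cap S}$ in modulus. Now apply the Cauchy–Schwarz inequality on each level. ∎

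### A.2. Induction over scales.

Fix $0<\epsilon\le1/4$ and $R$. A *system* consists of scalar layers $\varphi_0,\dots,\varphi_n$, a level $q\le n$, and a further layer $w$ on level $q$ of size $\delta$. We require Assumptions 1.1 to hold with the pair $(\varphi_q,w)$ in place of $\varphi_q$. Write $g\equiv\sum_\ell\varphi_\ell$ and $g_{\ge j}\equiv\sum_{\ell\ge j}\varphi_\ell$.

**Lemma A.6.** *Let $Q\subset\Omega$ be cells, with $Q$ of level $j$.*

1. *If $j\le q$, then $\|\sup_Q|w|\|_2\le2^{q-j}\delta$.*
2. *If $b$ is a sum of layers $\varphi_\ell\circ\pi_\Omega$ with $\ell<j$, where each $\varphi_\ell$ has amplitude $\gamma$, then $\|2^{-j}\operatorname{Lip}_{3Q}b\|_4\le C\gamma$.*
3. *If the layers have amplitude $\gamma_0\le\epsilon/8$ for $\ell\ge\ell_0$, and $\Gamma$ otherwise, then $\Lambda\equiv\exp(\sup_S|g|)$ satisfies $\|\Lambda\|_{8/\epsilon}\le C2^{\epsilon n/2}$. Here $C$ depends only on $\gamma_0,\ell_0,\Gamma$, and is absolute if $\ell_0=0$.*

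*Proof.* For item 1, sum the second moments over the $4^{q-j}$ subcells of level $q$. For item 2, note that $\pi_\Omega(3Q)$ is covered by nine closed cells of level $\ell$, and sum the geometric series.

For item 3, a $\gamma_0$-subgaussian $Z$ satisfies $\mathbf Ee^{Z/\gamma_0}\le3$. Independence of the layers, and a sum over the $4^n$ cells of level $n$, give $\mathbf E\Lambda^{1/\gamma_0}\le C\,12^n$. Finally, $12^{1/8}<2^{1/2}$. ∎

The induction treats the coarse layers as a frozen background. We let the background be complex, so that its influence can be bounded with the Schwarz lemma. For a cell $Q$ of level $j$, set

$$\kappa(b)\equiv L^2\,2^{-j}\operatorname{Lip}_{3Q}b,\qquad W(\kappa)\equiv\begin{cases}1,&\kappa\le1,\\288\,\kappa^2,&\kappa>1,\end{cases}\qquad M_j\equiv L^2\,\delta\,2^{-(1-\epsilon)(q-j)}.$$

A *background* for $Q$ is a deterministic complex Lipschitz function $b$ with $\kappa(\operatorname{Im}b)\le1$. This condition keeps all Dirichlet problems below uniquely solvable.

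**Theorem A.7.** *There are $L$, $\eta$ and $\gamma_0\le\epsilon/8$, depending only on $\epsilon$ and $R$, with the following property. If the layers $\varphi_\ell$, $\ell\ge j$, of a system have amplitude $\gamma_0$, then:*

*(a) If $j\le q$, then for all cells $Q\subset\Omega$ with $Q$ of level $j$, and all backgrounds $b$,*

$$\big\|B\big(Q,\exp(g_{\ge j}\circ\pi_\Omega+b)\big)\big\|_2\le W(\kappa(b))\,M_j.$$

*(b) Each cell of level $j$ is $\eta$-good for $\exp(g_{\ge j})$ with probability at least $1-L^{-8}$.*

We first record a consequence of (a). Suppose the layers below level $j$ have amplitude $\Gamma$. Condition on them, take their folded sum as the background, and use Lemma A.6(2). This gives

$$\big\|B\big(Q,\exp(g\circ\pi_\Omega)\big)\big\|_2\le C\,(1+L^4\Gamma^2)\,M_j. \tag{A.6}$$

*Proof.* We choose first $L$, then $\eta$ from Lemma A.3, and last $\gamma_0$. In this proof $C$ depends only on $R$, and subscripts show any further dependence.

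Fix $n$, and use downward induction on $j$ for all systems at once. For $j>n$ there is nothing to prove. Assume (a) and (b) on all levels above $j$, and abbreviate $\pi\equiv\pi_\Omega$.

*Large backgrounds.* Let $\kappa\equiv\kappa(b)>1$, and choose an integer $i$ with $2\kappa\le2^i<4\kappa$. If $j+i>q$, then (A.5) and Lemma A.6(1) give the bound $2^{q-j}\delta\le16\kappa^2M_j$.

Otherwise subdivide $Q$ into cells of level $j+i$, and add the layers $j\le\ell<j+i$ to the background. On a subcell, the new background has parameter at most $1/2+\kappa_1$, where $\|\kappa_1\|_4\le CL^2\gamma_0$ by Lemma A.6(2). Its weight $W$ is at most $1+288(2\kappa_1)^2$, which has norm at most $2$ for small $\gamma_0$. By (A.5) and the induction hypothesis,

$$\|B\|_2\le9\cdot2^i\cdot2M_{j+i}\le18\cdot4^iM_j\le288\,\kappa^2M_j.$$

*Small backgrounds.* Now let $\kappa(b)\le1$. If $2^{q-j}<L$, then Lemma A.6(1) suffices. Otherwise set $j'\equiv j+\log_2L\le q$ and $M'\equiv M_{j'}$. We will show that

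$$\|B\|_2\le C\,M'/L. \tag{A.7}$$

Since $M_j=L^{\epsilon-1}M'$, this proves (a) once $L$ is chosen with $L^\epsilon\ge C$.

Let $b_1\equiv\sum_{j\le\ell<j'}\varphi_\ell\circ\pi$, so that $\|\kappa(b_1)\|_4\le C_L\gamma_0$. On the event $\kappa(b_1)>1$, subdivide $Q$ to level $j'$ and use the induction hypothesis. This event contributes at most $CL\|\kappa(b_1)\|_4^2M'$, which is below $M'/L$ for small $\gamma_0$.

It remains to prove (A.7) conditionally on $b_1$, when $\kappa(b_1)\le1$. Rescale lengths so that cells of level $j'$ have side one, and $Q$ has side $L$. Set

$$a_0\equiv\exp(g_{\ge j'}\circ\pi),\qquad b'\equiv b+b_1,\qquad a\equiv a_0e^{b'}.$$

The pair $(a_0,w)$ is independent of $b_1$. On $3Q$ we have $\operatorname{Lip}b'\le2L^{-3}$ and, after subtracting a constant, $|b'|\le5L^{-2}$. For each unit cell $c\subset Q$, the variable $B_c\equiv B(c,a)$ thus satisfies $\|B_c\|_2\le M'$. Call a unit cell *bad* if it is not $\eta$-good for $a_0$. By (b), this has probability at most $L^{-8}$.

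*Some cell in $3Q$ is bad.* We have $B(Q,a)\le\sum_cB_c\,\mu_c$, where $\mu_c\le1$ is the supremum of $\|u\|^2_{a,3c}/\|u\|^2_{a,3Q}$ over nonconstant $a$-harmonic $u$.

Call a unit cell $c'\subset3Q$ *near* $c$ if $\pi(c')$ is within distance $R$ of $3c$. Let $\mathcal F_c$ be the event that some cell not near $c$ is bad. It is independent of $B_c$, and has probability at most $9L^{-6}$. Hence

$$\Big\|\sum_cB_c1_{\mathcal F_c}\Big\|_2\le L^2\cdot3L^{-3}M'.$$

Suppose that $\mathcal F_c$ does not occur. The cells near $c$ lie in at most nine discs of radius $C$. So, after removal of at most nine intervals of length $C$, the range of radii $[3,L]$ splits into at most ten intervals with integer endpoints whose annuli about $\mathbf s_c$ meet no bad cell. The product of their ratios is at least $L/C$. Lemma A.3(3), applied to each annulus, and (A.1) give $\mu_c\le CL^{-2}$.

If a bad cell exists, it is near every $c$ for which $\mathcal F_c$ does not occur. So there are at most $C$ such $c$. They contribute at most $CL^{-2}\|\max_cB_c\|_2\le CM'/L$.

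*No cell in $3Q$ is bad.* For a unit cell $c\subset Q$ and complex $|z|\le L/2$, set $a_z\equiv a_0\exp(z(b'-b'(\mathbf s_c)))$. Let $U_{c,z}$ be the pair $U_c$ for the coefficient $a_z$. Let $\mathcal G_c$ be the event that $5c$ contains no bad cell, and define the symmetric $2\times2$ matrix

$$Y_c(z)\equiv1_{\mathcal G_c}\Big(\int_cw\,a_z\,\nabla U^\alpha_{c,z}\cdot\nabla U^\beta_{c,z}\Big)_{\alpha,\beta}.$$

The background $z(b'-b'(\mathbf s_c))$ has $\kappa\le1$ on $c$. By Lemma A.3(2), (A.1) and the induction hypothesis,

$$\|Y_c(z)\|_2\le C\,\|B(c,a_z)\|_2\le CM'. \tag{A.8}$$

Let $u,v$ be as in the definition of $B(Q,a)$. Replace $u$ by the $a_0$-harmonic function with the same boundary values, and apply Lemma A.3(1) to its real and imaginary parts. With (A.1) this gives a complex harmonic $\bar u$ such that

$$\int_{3Q}|\nabla\bar u|^2\le C,\qquad\|u-\nabla\bar u(\mathbf s_c)\cdot U_{c,1}\|_{a,3c}\le CL^{-2}.$$

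The difference on the right is $a$-harmonic in $3c$, and $|\nabla\bar u|\le C/L$ on $Q$. The same holds for $v$, with a harmonic function $\bar v$. Therefore

$$\Big|\int_Qw\,a\nabla u\cdot\nabla v\Big|\le\Big|\sum_ce^{b'(\mathbf s_c)}\,\nabla\bar u(\mathbf s_c)^TY_c(1)\,\nabla\bar v(\mathbf s_c)\Big|+CL^{-3}\sum_cB_c. \tag{A.9}$$

The last term has norm at most $CM'/L$.

*The mean of $Y_c$.* This step uses the symmetries. The function $\mathbf EY_c(z)$ is holomorphic, and bounded by $CM'$ for $|z|\le L/2$. The Schwarz lemma gives

$$|\mathbf EY_c(1)-\mathbf EY_c(0)|\le CM'/L.$$

Suppose that $5c\subset\Omega$, which excludes at most $8L$ cells. Then $\pi$ is the identity on $5c$. The quarter turn about $\mathbf s_c$ preserves the law of $(g_{\ge j'},w)$, and conjugates $Y_c(0)$ by $J$. So the symmetric matrix $\mathbf EY_c(0)$ commutes with $J$, and is a multiple of the identity. Its trace is the mean of

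$$T\equiv1_{\mathcal G_c}\int_cw\,a_0\left(|\nabla U_c^1|^2+|\nabla U_c^2|^2\right),$$

where $U_c$ and $V_c$ now refer to $a_0$. The map $(a_0,w)\mapsto(1/a_0,-w)$ preserves both the law and the event $\mathcal G_c$. By (A.2), it turns $T$ into

$$T^*\equiv-1_{\mathcal G_c}\int_cw\,a_0\left(|\nabla V_c^1|^2+|\nabla V_c^2|^2\right).$$

Lemma A.3(2) gives $|T+T^*|\le CB(c,a_0)/L$. Since $\mathbf ET=\mathbf ET^*$, it follows that $|\mathbf ET|\le CM'/L$. Hence

$$|\mathbf EY_c(1)|\le CM'/L\qquad\text{if }5c\subset\Omega. \tag{A.10}$$

*Averaging.* Each $Y_c(1)$ is independent of all but $C$ of the others. For deterministic complex vectors $\mathbf p_c,\mathbf p_c'$ of length at most one, (A.8) and (A.10) give

$$\Big\|\sum_c\mathbf p_c^TY_c(1)\,\mathbf p_c'\Big\|_2\le\sum_c|\mathbf EY_c(1)|+C\Big(\sum_c\|Y_c(1)\|_2^2\Big)^{1/2}\le CLM'. \tag{A.11}$$

The functions $\bar u,\bar v$ in (A.9) are random, so we expand them in a fixed basis. On the disc of radius $3L/2$ inscribed in $3Q$, the normalized gradients $\mathbf P_r$ of the real and imaginary parts of the complex monomials are an orthonormal basis of the harmonic gradient fields. The coefficients of $\nabla\bar u$ and $\nabla\bar v$ are bounded by $C$. Since $Q$ lies in the concentric disc of radius $L/\sqrt2$, we have $\sum_r\sup_Q|\mathbf P_r|\le C/L$.

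Apply (A.11) to each pair of basis fields. The supremum over $u,v$ of the first term in (A.9) then has norm at most $CL^{-2}\cdot LM'$. This proves (A.7), and (a).

*Proof of (b).* Fix a cell of level $j$, and a subcell $\Omega$ of relative side $\eta$. Its level $j''$ exceeds $j$. The layers $j\le\ell<j''$ have a sum whose maximum modulus on $\Omega$ has mean at most $C_\eta\gamma_0$.

Consider the remaining layers. Rescale $\Omega$ to $S$, and renumber these layers from zero. For a level $q$ and $0\le t\le1$, take the system with layers $\varphi_0,\dots,\varphi_{q-1},t\varphi_q$, all other layers zero, and $w=\varphi_q$. It has $\delta=\gamma_0$. The induction hypothesis makes (A.6) available for it on all levels. Let $a$ be the exponential of the sum of its layers.

For a nonconstant bilinear $v$, let $u$ be $a$-harmonic in $S$ with boundary values $v$, and set $\mathcal E_q(t)\equiv\|u\|^2_{a,S}$. Then

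$$\mathcal E_q'(t)=\int_Sw\,a|\nabla u|^2,\qquad\mathcal E_q(t)\ge\Lambda^{-1}\int_S|\nabla v|^2,$$

where the inequality holds because $v$ is harmonic.

In Lemma A.5 we have $d_Q=0$ unless $Q$ touches $\partial S$. There are at most $C2^i$ such cells on level $i$. For these, subtract from $u$ the $a$-harmonic function in $3Q\cap S$ with boundary values $v$. This shows that

$$d_Q^2\le C\Lambda\,4^{-i}\int_S|\nabla v|^2\le C\Lambda^24^{-i}\,\mathcal E_q(t).$$

Lemma A.5, (A.6), Lemma A.6(3) and the Cauchy–Schwarz inequality now give

$$\mathbf E\sup_v\Big|\frac{d}{dt}\ln\mathcal E_q(t)\Big|\le C_L\,\gamma_0\,\|\Lambda\|_2\sum_{i=1}^{q+1}2^{-i/2}\,2^{-(1-\epsilon)(q-i)}\le C_L\,\gamma_0\,2^{-q/4}.$$

Integrate over $t$ and sum over $q$, starting from $\mathcal E_0(0)=\int_S|\nabla v|^2$. Then restore the layers $j\le\ell<j''$. For the coefficient $\exp(g_{\ge j})$ on $\Omega$, the logarithm of the energy ratio in Definition A.1 is thus bounded, uniformly in $v$, by a nonnegative random variable with mean at most $C_{L,\eta}\gamma_0$. By sign symmetry the same holds for the reciprocal coefficient.

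Markov's inequality and a union bound over the $\eta^{-2}$ subcells bound the failure probability by $C_{L,\eta}\gamma_0$. This is at most $L^{-8}$ for small $\gamma_0$. ∎

### A.3. Proof of Theorem 3.1.

It suffices to prove the bound with $2^{4\epsilon n}$ in place of $2^{\epsilon n}$, for $\epsilon\le1/4$. Take $\gamma_0$ from Theorem A.7. Constants may now depend on $\epsilon,R,\ell_0,\Gamma$.

Set $w_q\equiv\varphi_q'-\varphi_q$ and $g^t\equiv g+t(g'-g)$ for $0\le t\le1$. By convexity, the layers of $g^t$ obey the same amplitude bounds. Together with $w_q$ they form a system. For $|\zeta|\le1$ let $u=G_t\zeta\in H_0^1(S)$ solve $-\nabla\cdot(a\nabla u)=\zeta$ with $a=\exp(g^t)$. Then

$$\frac d{dt}\int_S\zeta\,G_t\zeta=-\sum_{q=0}^n\int_Sw_q\,a|\nabla u|^2.$$

*Pathwise bound.* Let $\Lambda\equiv\exp(\sup_S|g^t|)$. Poincaré's inequality gives $\|u\|_{a,S}^2\le C\Lambda$. For a cell $Q$ of level $j$, subtract from $u$ the solution with the same source and zero boundary values on $3Q\cap S$. This shows that $d_Q^2\le C\Lambda16^{-j}$. By Lemma A.5, uniformly in $\zeta$,

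$$\Big|\int_Sw_q\,a|\nabla u|^2\Big|\le C\Lambda\,T_q,\qquad T_q\equiv\sum_{j=1}^{q+1}4^{-j}\Big(\sum_{Q\text{ of level }j}B_Q^2\Big)^{1/2}.$$

*Moments.* We have $\|B_Q\|_2\le C\delta_q2^{-(1-\epsilon)(q-j)}$ on every level. For $\ell_0\le j\le q$ this is (A.6). For $j<\ell_0$ it follows from (A.5), and for $j=q+1$ from the size of $w_q$. Hence

$$\|T_q\|_2\le C\delta_q\sum_j2^{-j}\,2^{-(1-\epsilon)(q-j)}\le C\delta_q\,2^{-(1-\epsilon)q}.$$

Also $T_q\le\sup_S|w_q|$, so $\|T_q\|_4\le C2^{q/2}\delta_q$. Interpolation with $1/p=1/2-\epsilon/4$ gives $\|T_q\|_p\le C\delta_q2^{-(1-3\epsilon)q}$. By Hölder's inequality and Lemma A.6(3),

$$\|\Lambda^2T_q\|_2\le\|\Lambda\|_{8/\epsilon}^2\,\|T_q\|_p\le C\,2^{4\epsilon n}\,2^{-q}\delta_q. \tag{A.12}$$

*Conclusion.* The operator $G_1-G_0$ is symmetric, so polarization gives

$$\int_S|u(g')-u(g)|\le2\sup_{|\zeta|\le1}\Big|\int_S\zeta\,(G_1-G_0)\zeta\Big|.$$

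Lemma 2.1 gives $F(g^t)\ge F(0)/\Lambda$. Therefore both $\int_S|u(g')-u(g)|$ and $|\ln F(g')-\ln F(g)|$ are at most $C\int_0^1\sum_q\Lambda^2T_q\,dt$. Minkowski's inequality and (A.12) complete the proof. ∎
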